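# Trained Mamba Is Worth Exactly Two Gradient Steps in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mamba layer with a constant step size learns linear regression from $N$ in-context examples with loss of order $1/N$, the rate of one gradient step. We determine what the layer can do when its step size is selective. Consider noiseless Gaussian regression in dimension $d\ge3$, and one layer with any number of heads and any state size. We prove that the optimal loss is $\Theta(\min\{d,\,d^3/N^2\})$, the rate of two gradient steps. With the SiLU input activation of Mamba-2, the optimal loss is asymptotic to $d(d-1)(d-2)/(12N^2)$, and the optimal prediction has an explicit determinantal form. Gradient descent from Gaussian initialization, with random frozen step-size parameters, converges exponentially to a loss that approaches the optimum as heads are added. Selection therefore improves the rate from $1/N$ to $1/N^2$, but no width lets the layer match online gradient descent, whose loss decays exponentially.

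## 1 Introduction

Mamba (Gu and Dao, 2024; Dao and Gu, 2024) is a linear recurrence whose coefficients are selected by the current token. Selecting the input and output maps already gives a form of linear attention. The further ingredient is a selective step size $\Delta$, through which each token rescales everything stored before it.

Linear regression is the standard test of in-context learning (ICL) (Garg et al., 2022). Jiang et al. (2025) analyzed the training of a Mamba layer on this task with $\Delta$ held constant. They proved that the state becomes an exponential moving average of the vectors $y_ix_i$, interpreted this as a variant of online gradient descent, and bounded the loss by $O(d^2/N)$.

Their result leaves a wide range of possibilities for the selective layer. For fixed $d$, taking $k$ steps of batch gradient descent gives loss $\Theta(N^{-k})$, and online gradient descent on the squared residual gives exponentially small loss. A selective layer multiplies up to $N$ token-dependent factors, so its degree in the data does not confine it to any fixed $k$. On the other hand, the examples are exchangeable and none deserves to be forgotten, so selection might be useless.

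We show that the answer is $k=2$. Our contributions are the following.

- We prove a loss lower bound of order $\min\{d,d^3/N^2\}$ for every $N$. It places no restriction on width, state size, weights or precision.
- We match it with $O(d^2)$ heads. For the SiLU activation we also find the exact leading constant and the optimal prediction.
- We prove that gradient descent approaches this optimum from random initialization, with state dimension $2d+4$ per head.

## 2 Related Work

**In-Context Learning.** The optimal single layer of linear attention performs one preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024), and gradient flow finds it (Zhang et al., 2024). Trained softmax attention implements kernel or debiased one-step estimators (Chen et al., 2024; He et al., 2025). Li et al. (2025) describe a layer of gated linear attention as one *weighted* gradient step and show that gating helps on prompts that mix tasks. Oh et al. (2025) use Mamba's gate to transform labels in single-index models. Arda et al. (2026) compare attention and state-space models by cumulative regret. The closest work is Jiang et al. (2025), whose data, embedding, discretization and trainable parameters we keep.

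**Theoretical Understanding of SSMs.** Muca Cirone et al. (2024) characterize the closure of wide selective state-space models (SSMs) in continuous time, and show that diagonal recurrences are weaker than dense ones. Shakerinava et al. (2026) give limits for state tracking. These results do not determine a regression loss.

Several of our tools have earlier sources. Ridge functions whose directions lie in the zero set of a nonzero homogeneous polynomial do not span a dense space (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). Our obstruction is a quantitative relative of this fact, with matrix minors as the polynomials. Integration by parts against the prior, followed by Cauchy–Schwarz, is the method of the van Trees inequality (Gill and Levit, 1995). Our convergence proof uses the weight-imbalance argument of Min et al. (2021) and Xu et al. (2023).

## 3 Problem Setup

**Data Model.** Let $w,x_1,\dots,x_N,x_q$ be independent $\mathcal N(0,I_d)$ vectors, with $y_i=w^\top x_i$ and $y_q=w^\top x_q$. The tokens are $e_i=(x_i,y_i)$ for $i\le N$, followed by $e_{N+1}=(x_q,0)$. We write
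$$x_{N+1}=x_q,\qquad \bar e=(e,1),\qquad Z_i=I-x_ix_i^\top .$$
Throughout, $d\ge3$ and $N\ge2$.

**Mamba Model.** A head is a selective (S6) channel with state matrix $-aI$ and zero-order-hold discretization. Its parameters are $a>0$, $\theta\in\mathbb R^{d+1}$, $b\in\mathbb R$, $v\in\mathbb R^{d+2}$ and $W_B,W_C\in\mathbb R^{d_h\times(d+2)}$. Starting from $h_0=0$, it computes
$$\Delta_l=\operatorname{softplus}(\theta^\top e_l+b),\qquad
h_l=e^{-a\Delta_l}h_{l-1}+\frac{1-e^{-a\Delta_l}}{a}\,\varphi(v^\top\bar e_l)\,W_B\bar e_l . \tag{1}$$
The activation $\varphi$ is either the identity or $\operatorname{SiLU}(z)=z/(1+e^{-z})$. As in Mamba-2, each head has its own step size, computed from a linear projection of the token. Jiang et al. (2025) study one head with $a=1$, $\theta=0$ and $\varphi(v^\top\bar e_l)$ equal to the label coordinate.

**Linear Regression Prediction.** A head outputs $(W_C\bar e_{N+1})^\top h_{N+1}$. The prediction $\hat y_q$ is the sum of the outputs of $H$ heads, and the loss is
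$$\mathcal L=\tfrac12\mathbb E(\hat y_q-y_q)^2 .$$
Let $\mathcal M$ be the $L^2$ closure of all predictions, over all $H$, $d_h$ and parameter values. It is a linear space. Let $\mathcal L^*$ be the infimum of the loss.

**Training Algorithm.** We freeze $(a,\theta,b,v)$ in each head. All matrices $W_B,W_C$ are trained by gradient descent on $\mathcal L$ with learning rate $\eta$.

## 4 Main Results

The following assumption is used only for training.

**Assumption 4.1.** (1) In each head, $(a,\theta,v)=\varepsilon(|a'|,\theta',v')$ for a scale $\varepsilon>0$. (2) All entries of $a',\theta',v',b$ and of the initial $W_B,W_C$ are independent standard Gaussians. (3) $d_h\ge2d+4$.

**Theorem 4.1 (Optimal Loss).** *For either activation:*

*(a) Lower bound. Every Mamba layer satisfies*
$$\mathcal L\ \ge\ \frac d2\left(1+\frac{3N}{d-1}+\frac{6N(N-1)}{(d-1)(d-2)}\right)^{-1}.$$

*(b) Upper bound. Layers with $O(d^2)$ heads, a number independent of $N$, have loss arbitrarily close to*
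$$U_N:=\frac d2\left(1+\frac{N}{d+1}+\frac{N(N-1)}{2(d+1)^2}\right)^{-1}.$$
*In particular, $U_N/96\le\mathcal L^*\le U_N$.*

*For $\varphi=\operatorname{SiLU}$, fixed $d$ and $N\to\infty$:*

*(c) Exact constant.*
$$N^2\mathcal L^*\longrightarrow \frac{d(d-1)(d-2)}{12}.$$

*(d) Optimal prediction. Every sequence of layers with $\mathcal L=(1+o(1))\mathcal L^*$ satisfies*
$$\hat y_q=y_q-\frac1{6N^2}\sum_{i<j\le N}x_q^\top D(Z_i,Z_j)\,w+o_{L^2}(1/N),$$
*where*
$$D(P,Y)=PY+YP-(\operatorname{tr}Y)P-(\operatorname{tr}P)Y+(\operatorname{tr}P\operatorname{tr}Y-\operatorname{tr}PY)I. \tag{2}$$

**Theorem 4.2 (Training).** *Under Assumption 4.1, let $\mathcal L_{H,\varepsilon}$ be the minimum of the loss over the trainable matrices. The following hold almost surely.*

*(a) For each $H$ and $\varepsilon$ there are $\eta_0,\mu>0$ such that, for $0<\eta\le\eta_0$, the parameters converge and*
$$\mathcal L(t)-\mathcal L_{H,\varepsilon}\le(1-\eta\mu)^t\big(\mathcal L(0)-\mathcal L_{H,\varepsilon}\big).$$

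*(b) If $H\ge Cd^6$, where $C$ is an absolute constant, then $\limsup_{\varepsilon\to0}\mathcal L_{H,\varepsilon}\le U_N$.*

*(c) For every $\varepsilon>0$, we have $\mathcal L_{H,\varepsilon}\to\mathcal L^*$ as $H\to\infty$.*

**Role of the Step Size.** The information written by token $i$ is multiplied by $\exp(-a\sum_{j>i}\Delta_j)$. Because softplus is curved, this factor records $\sum_{j>i}(\theta^\top e_j)^2$, a second moment of the later tokens. Several heads together can therefore form $\sum_{i<j}x_ix_i^\top x_jy_j$. This is the kind of covariance correction that a second gradient step makes.

**Compare with Attention.** As a baseline, the argument for part (a) gives
$$\mathcal L\ge\frac d2\left(1+\frac{3N}{d-1}\right)^{-1} \tag{3}$$
for Mamba with $\theta=0$ in every head. The same bound holds for one layer of linear or softmax attention on these tokens (Appendix D). Selective Mamba beats (3) as soon as $N>1+4(d+1)(d+2)/(d-1)$, and its advantage grows in proportion to $N/d$.

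**Compare with Online Gradient Descent.** The update
$$w_l=w_{l-1}+\tfrac1{d+2}(y_l-x_l^\top w_{l-1})x_l,\qquad w_0=0,$$
has loss $\frac d2(1-\frac1{d+2})^N$. It is the delta rule (Schlag et al., 2021) and needs only $d$ state variables. Once $N/d$ exceeds an absolute constant, this loss is below the bound in part (a). The moving average found by Jiang et al. (2025) has no residual term $x_l^\top w_{l-1}$, and no choice of width or parameters can make up for it.

## 5 Proof Sketch

This section states the three main lemmas. The appendices contain all proofs.

**Linear Recurrence.** Unrolling (1) gives
$$h_{N+1}=\sum_{i=1}^{N+1}\frac{1-e^{-a\Delta_i}}a\,e^{-a\sum_{j>i}\Delta_j}\,\varphi(v^\top\bar e_i)\,W_B\bar e_i . \tag{4}$$
Each summand sees one token in full, and sees all other tokens along the single direction $\theta$.

**Technical Challenges.** Since the width is unlimited, a lower bound must come from a linear identity that every head obeys. The identity must hold under the data distribution, on which the prompt determines $w$ exactly when $N\ge d$. For the upper bound, the step size controls writing and forgetting together, and the query also passes through the gates. Both effects must be cancelled to precision $1/N$.

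### 5.1 Low-Rank Views

Let $E$ be the $N\times(d+1)$ matrix with rows $e_1,\dots,e_N$. A *view* is a linear space $\mathcal V$ of matrices of this size. It reveals the numbers $\langle\Xi,E\rangle$ for $\Xi\in\mathcal V$.

Let $\mathcal J$ be a nonempty family of subsets of $[N]$ that is closed under taking subsets and whose members have fewer than $d$ elements. Call $\mathcal V$ a *$\mathcal J$-view* if, for every $\Xi\in\mathcal V$ and $J\notin\mathcal J$, the rows of $\Xi$ indexed by $J$ are linearly dependent.

The view that reveals $e_i$ and $E\theta$ consists of matrices of rank at most two. It is therefore a $\mathcal J$-view for $\mathcal J=\{J:|J|\le2\}$.

### 5.2 Determinantal Witness

Define the multilinear, matrix-valued function $D$ of $j$ square matrices by
$$u^\top D(p_1r_1^\top,\dots,p_jr_j^\top)\,z=\det\big([u,p_1,\dots,p_j]^\top[z,r_1,\dots,r_j]\big). \tag{5}$$
It is symmetric in its arguments and equals $I$ when $j=0$. For two symmetric arguments, expanding the determinant gives (2).

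Write $(n)_j=n(n-1)\cdots(n-j+1)$, and set
$$T_J=\frac{D(x_jx_j^\top-I:\ j\in J)}{(d-1)_{|J|}},\qquad T=\sum_{J\in\mathcal J}T_J,\qquad t_j=\frac{(j+2)!}{2\,(d-1)_j}.$$
The vector $Tw$ is correlated with $w$, yet no $\mathcal J$-view can predict it.

**Lemma 5.1 (Witness).** *For every $\mathcal J$-view $\mathcal V$,*
$$\mathbb E\big[\,Tw\ \big|\ \langle\Xi,E\rangle,\ \Xi\in\mathcal V\,\big]=0 .$$

**Lemma 5.2 (View Inequality).** *Suppose $\hat y_q$ lies in the closed linear span of square-integrable functions, each of which depends only on a $\mathcal J$-view once $x_q$ is fixed. Then*
$$\mathcal L\ge\frac d2\Big(\sum_{J\in\mathcal J}t_{|J|}\Big)^{-1}.$$

### 5.3 Gate Expansion

Call a polynomial $\psi$ on $\mathbb R^{d+1}$ *admissible* if $\deg\psi\le2$ or $\varphi=\operatorname{SiLU}$. Given $\psi$ and $\theta$, put $\psi_0=0$ and
$$\psi_i=\psi(e_i),\qquad s_j=\theta^\top e_j,\qquad Q_i=\sum_{j=i}^{N+1}s_j^2,\qquad n_i=N+2-i .$$

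**Lemma 5.3 (Gate Expansion).** *Let $\psi$ be admissible, $p\in\{0,1,2\}$, and $k\ge0$ an integer with $k+p\ge1$. For each coordinate $x_{q,o}$ of the query, $x_{q,o}\Phi_{k,p}\in\mathcal M$, where*
$$\Phi_{k,p}=\sum_{i=1}^{N+1}n_i^k\,(\psi_i-\psi_{i-1})\,Q_i^p .$$

These functions suffice to cancel all errors of order $N^{-1/2}$. With SiLU they also cancel everything of order $N^{-1}$ except a multiple of the witness. Cauchy–Schwarz then becomes asymptotically tight, which gives the exact constant.

## 6 Conclusion

One selective layer attains the in-context regression rate of two gradient steps, and no width gives a third. Both facts come from the structure of (4), in which each term combines one whole token with one projection of the others. Training the input and output maps over random step-size parameters is enough to approach the optimum.

**Limitations.** The lower bound concerns one layer whose step sizes read a linear projection of the token and whose output is linear in the state. It does not cover normalization layers, a subsequent MLP, or the nonlinearity that precedes $\Delta$ in the full Mamba-1 block. For the identity activation we determine $\mathcal L^*$ only up to an absolute constant. Theorem 4.2 concerns the population loss, and we give no polynomial bounds on $1/\eta_0$, $1/\mu$ or the number of heads needed in part (c). We report no experiments.

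# Appendix

## A Basic Calculations

### A.1 Determinant Identities

The right side of (5) is $\langle u\wedge p_1\wedge\dots\wedge p_j,\ z\wedge r_1\wedge\dots\wedge r_j\rangle$. We use three identities.

**(D1)** $D(p_1r_1^\top,\dots,p_jr_j^\top)z=0$ whenever $z,r_1,\dots,r_j$ are linearly dependent. By multilinearity, $D(zz^\top,S_2,\dots,S_j)z=0$ for all matrices $S_2,\dots,S_j$.

**(D2)** $D(I,S_2,\dots,S_j)=(d-j)D(S_2,\dots,S_j)$. Indeed, for an orthonormal basis $(\epsilon_k)$ and $j$-vectors $\omega,\omega'$,
$$\sum_k\langle\epsilon_k\wedge\omega,\epsilon_k\wedge\omega'\rangle=(d-j)\langle\omega,\omega'\rangle,$$
as one checks on basis $j$-vectors.

**(D3)** If $p_1,\dots,p_j$ are linearly independent, then
$$D(p_1p_1^\top,\dots,p_jp_j^\top)=\det\operatorname{Gram}(p_1,\dots,p_j)\,(I-\Pi),$$
where $\Pi$ is the orthogonal projection onto their span. This is the Schur complement formula applied to (5).

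### A.2 Data Statistics

Gaussian fourth moments give $\mathbb EZ_i=0$ and $\mathbb EZ_i^2=(d+1)I$.

**Lemma A.1.** *The $T_J$ are pairwise orthogonal in $L^2$, and $\mathbb E\|T_J\|_F^2=d\,t_{|J|}$. In particular, $\mathbb ET=I$ and*
$$\mathbb E\|D(Z_1,Z_2)\|_F^2=12\,d(d-1)(d-2). \tag{6}$$

*Proof.* The matrix $T_J$ is multilinear in the independent centered matrices $Z_j$, $j\in J$. This gives orthogonality and $\mathbb ET=T_\emptyset=I$.

Let $|J|=j<d$. Expand each $x_ix_i^\top$ as $I+(x_ix_i^\top-I)$ and apply (D2) and (D3):
$$\sum_{J'\subseteq J}T_{J'}=\frac{\det\operatorname{Gram}(x_i:i\in J)}{(d-1)_j}\,(I-\Pi).$$
By Gram–Schmidt, the determinant is a product of independent variables $\chi^2_d,\dots,\chi^2_{d-j+1}$. Its second moment is $(d)_j(d+2)_j$. Also $\|I-\Pi\|_F^2=d-j$. Taking squared norms gives
$$\sum_{i=0}^j\binom ji\,\mathbb E\|T_{[i]}\|_F^2=d\,\frac{(d+2)_j}{(d-1)_j}.$$
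Vandermonde's identity for the rising factorials of $3$ and $d-j$ reads
$$(d+2)_j=\sum_{i=0}^j\binom ji\frac{(i+2)!}2\,\frac{(d-1)_j}{(d-1)_i}.$$
So the numbers $d\,t_i$ solve the same triangular system. The case $j=2$ gives (6). ∎

### A.3 Output of a Head

Take $d_h=1$, $W_C\bar e_{N+1}=x_{q,o}$, and $W_B\bar e=\ell(e)$ for an affine function $\ell$. Put
$$f_i=\ell(e_i)\varphi(v^\top\bar e_i),\qquad f_0=0,\qquad R_i=\sum_{j\ge i}\Delta_j .$$
The weight of $f_i$ in (4) is $(e^{-aR_{i+1}}-e^{-aR_i})/a$. Summation by parts shows that the output is
$$F(a,\theta,b,v)=x_{q,o}\sum_{i=1}^{N+1}(f_i-f_{i-1})\int_0^{R_i}e^{-a\tau}\,d\tau . \tag{7}$$

On bounded parameter sets with $a\ge0$, every partial derivative of $F$ is bounded by a polynomial in the norms of the tokens. The tokens have all moments, so $F$ is a smooth map into $L^2$, up to and including $a=0$. Since $\mathcal M$ is a closed linear space, it contains all these derivatives.

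## B Proof of the Theorems

### B.1 Proof of Theorem 4.1(a)

Fix $x_q$. By (4), each summand of the output of a head depends on at most one row of $E$ and on $E\theta$. Apply Lemma 5.2 with $\mathcal J=\{J:|J|\le2\}$, using
$$t_0=1,\qquad t_1=\frac3{d-1},\qquad t_2=\frac{12}{(d-1)(d-2)} .\qquad ∎$$

### B.2 Proof of Theorem 4.1(b)

Summation by parts, with indices running up to $N+1$, gives
$$\Phi_{1,0}=\sum_i\psi_i,\qquad \Phi_{0,1}=\sum_i\psi_is_i^2,\qquad \Phi_{1,1}=\sum_{i<j}\psi_is_j^2+\sum_in_i\psi_is_i^2 .$$
For $\psi\equiv1$ we also have $\Phi_{0,2}=2\sum_{i<j}s_i^2s_j^2+\sum_is_i^4$.

Let $K(e,e')$ be a quadratic form in each argument. We claim that
$$x_{q,o}\sum_{i<j\le N+1}K(e_i,e_j)\in\mathcal M. \tag{8}$$
Fourth powers of linear forms span the quartic forms, so we can write $K(e,e)=\sum_r\gamma_r(\theta_r^\top e)^4$. Put
$$K_1(e,e')=\sum_r\gamma_r(\theta_r^\top e)^2(\theta_r^\top e')^2 .$$
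Lemma 5.3 for $\Phi_{0,2}$ and $\Phi_{0,1}$ gives (8) for $K_1$. The difference $K-K_1$ is a combination of products $\psi(e)(\theta^\top e')^2$ with $\psi$ quadratic, and it vanishes when $e=e'$. In the corresponding combination of the $\Phi_{1,1}$, the terms weighted by $n_i$ therefore cancel. This proves (8).

Now let $\lambda=2U_N/d$ and
$$\hat w=\frac{\lambda}{(d+1)^2}\Big[(N+d)\sum_{i\le N}x_iy_i-\sum_{i<j\le N}x_ix_i^\top x_jy_j\Big].$$
Including the query token changes neither sum, because its label coordinate is zero. Thus $\Phi_{1,0}$ and (8) give $x_q^\top\hat w\in\mathcal M$. Using $x_iy_i=(I-Z_i)w$, we find
$$w-\hat w=\lambda\Big[I+\frac1{d+1}\sum_{i\le N}Z_i+\frac1{(d+1)^2}\sum_{i<j\le N}Z_iZ_j\Big]w .$$
The summands are orthogonal and $\mathbb EZ_i^2=(d+1)I$. The loss is therefore $\frac12\lambda^2d/\lambda=U_N$.

To count heads, note that the double sum consists of $d^2$ monomial kernels, each involving at most three token coordinates. Each kernel needs $O(1)$ functions $\Phi_{k,p}$. By Appendix C.3, each of these is a combination of $O(1)$ directional derivatives of (7) of bounded order. Each derivative is an $L^2$ limit of finite differences of $O(1)$ heads. The single sum needs $O(d)$ more heads.

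Finally, a term-by-term comparison bounds the ratio of $U_N$ to the lower bound in (a) by
$$\frac{12(d+1)^2}{(d-1)(d-2)}\le96 .\qquad ∎$$

### B.3 Proof of Theorem 4.1(c) and (d)

Here $\varphi=\operatorname{SiLU}$, and constants may depend on $d$.

**Available functions.** The $n_i$ are distinct and nonzero, so the sequences $(n_i^k)_i$ with $k\ge1$ span all sequences. By Lemma 5.3, $x_{q,o}(\psi_i-\psi_{i-1})Q_i^p\in\mathcal M$ for each $i$. It follows that
$$x_{q,o}\,\psi(e_i)\,Q_{i+1}^p\in\mathcal M\qquad\text{for all } i\le N,\ p\le2\text{ and polynomials }\psi. \tag{9}$$
To see this, induct on $p$ and then on $i$, using
$$\psi_iQ_{i+1}^p=(\psi_i-\psi_{i-1})Q_i^p+\psi_{i-1}Q_i^p-\psi_i(Q_i^p-Q_{i+1}^p).$$
The last term is a combination of lower powers of $Q_{i+1}$ with coefficients polynomial in $e_i$.

Put $Y_i=\sum_{j=i+1}^{N+1}Z_j$ and $m_i=\sum_{j=i+1}^Nx_jy_j$. Writing $\theta=(\theta_x,\theta_y)$, we may replace $Q_{i+1}$ in (9) by
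$$Q_{i+1}-n_{i+1}\|\theta_x\|^2=-\theta_x^\top Y_i\theta_x+2\theta_y\theta_x^\top m_i+\theta_y^2\sum_{i<j\le N}y_j^2 .$$
Now extract coefficients of monomials in $\theta$. With $Y=Y_i$ and $m=m_i$, the space $\mathcal M$ contains $x_{q,o}\psi(e_i)$ times each of
$$1,\quad m_k,\quad Y_{kl},\quad Y_{kl}Y_{rs}+Y_{kr}Y_{ls}+Y_{ks}Y_{lr},\quad Y_{kl}m_r+Y_{kr}m_l+Y_{lr}m_k . \tag{10}$$
Subscripts in (10) denote coordinates.

**An algebraic identity.** For symmetric $P,Y$, define
$$g(P,Y)=\operatorname{tr}P\operatorname{tr}Y+2\operatorname{tr}PY,$$
$$G(P,Y)=\big(P+\tfrac12(\operatorname{tr}P)I\big)\big(2Y+(\operatorname{tr}Y)I\big)+4\big(2YP+(\operatorname{tr}PY)I\big).$$
Expanding and comparing with (2) gives
$$D(P,Y)=3PY+9YP+\tfrac32g(P,Y)I-G(P,Y). \tag{11}$$
The scalar $g(Y,Y)$ is the double trace of the fourth tensor in (10). The vectors $(2Y+(\operatorname{tr}Y)I)m$ and $(2YP+(\operatorname{tr}PY)I)m$ are the contractions of the fifth tensor with $I$ and with $P$.

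**The estimator.** Let $\ell_N=\sum_{k\le N}1/k$ and
$$c_i=9-\frac{9N}{\ell_N\,(N+1-i)},\qquad i\le N.$$
These weights stand in for the coefficient $9$ in (11), while their zero sum will cancel the effect of the query. Directly from the definition,
$$\sum_ic_i=0,\qquad\sum_ic_i^2=O\Big(N+\frac{N^2}{\ell_N^2}\Big),\qquad\sum_i(c_i-9)^2(N-i)\le\frac{81N^2}{\ell_N}. \tag{12}$$
With $N_0=\lceil\sqrt N\rceil$ and $\bar g=\mathbb Eg(Z_1,Z_1)$, define
$$\begin{aligned}
V_0&=\sum_{i\le N}\Big[12(N-1)x_iy_i-(12-c_i)x_ix_i^\top m_i-c_i(n_{i+1}I-Y_i)x_iy_i\Big],\\
V_1&=\frac1{2N_0}\sum_{i\le N_0}\big(g(Y_i,Y_i)-N\bar g\big)x_iy_i,\\
V_2&=\sum_{i<N}G(Z_i,Y_i)\frac{m_i}{N-i},\\
\hat w&=\frac{V_0-\frac32V_1+V_2}{6N(N-1)} .
\end{aligned}$$
By (10), $x_q^\top\hat w\in\mathcal M$. Write $V\approx V'$ when $\|x_q^\top(V-V')\|_{L^2}=o(N)$. Below, pair sums run over $i<j\le N$.

**The term $V_0$.** We have $Z_iZ_jw=w-x_iy_i-x_jy_j+x_ix_i^\top x_jy_j$ and $n_{i+1}I-Y_i=\sum_{j=i+1}^{N+1}x_jx_j^\top$. Hence
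$$6N(N-1)w-V_0=\sum_{i<j}\big[(12-c_i)Z_iZ_j+c_iZ_jZ_i\big]w+x_qx_q^\top\sum_ic_ix_iy_i .$$
Since $\sum_ic_i=0$, the last sum equals $-\sum_ic_iZ_iw$. It is independent of $x_q$ and has squared $L^2$ norm $O(\sum_ic_i^2)=o(N^2)$. Replacing $c_i$ by $9$ in the pair sum changes it by orthogonal terms, whose total squared norm is $o(N^2)$ by (12). Therefore
$$6N(N-1)w-V_0\approx\sum_{i<j}(3Z_iZ_j+9Z_jZ_i)w .$$

**The term $V_1$.** The bounds in this paragraph hold in every fixed $L^p$, by Hölder's inequality and the moment bound for sums of independent centered variables. Let $Y=\sum_{j\le N}Z_j$. Then $Y=O(N^{1/2})$, and $Y_k-Y=O(N^{1/4})$ uniformly for $k\le N_0$. Also $\sum_{j\le N}g(Z_j,Z_j)=N\bar g+O(N^{1/2})$. So, uniformly for $k\le N_0$,
$$g(Y_k,Y_k)-N\bar g=2\sum_{i<j}g(Z_i,Z_j)+O(N^{3/4}).$$
The pair sum is $O(N)$, and $N_0^{-1}\sum_{k\le N_0}x_ky_k=w+O(N^{-1/4})$. Thus
$$V_1\approx\sum_{i<j}g(Z_i,Z_j)w .$$

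**The term $V_2$.** By bilinearity,
$$V_2-\sum_{i<j}G(Z_i,Z_j)w=\sum_{i<N}\Big[G(Z_i,Y_i)\Big(\frac{m_i}{N-i}-w\Big)+G(Z_i,Z_{N+1})w\Big].$$
The $i$-th summand has mean zero given $w,x_{i+1},\dots,x_{N+1}$. The summands are therefore orthogonal, also after multiplication by $x_q^\top$. Each is $O(1)$ in every $L^p$, because $Y_i=O((N-i)^{1/2})$ and $m_i/(N-i)-w=O((N-i)^{-1/2})$. The total is $O(N^{1/2})$ in $L^2$, so
$$V_2\approx\sum_{i<j}G(Z_i,Z_j)w .$$

**Conclusion.** Combining these three relations with (11) gives
$$6N(N-1)(w-\hat w)\approx\sum_{i<j}D(Z_i,Z_j)w .$$
By orthogonality and (6), the loss of $x_q^\top\hat w$ is
$$(1+o(1))\cdot\frac12\cdot\frac{\binom N2\cdot12\,d(d-1)(d-2)}{36N^2(N-1)^2}=(1+o(1))\frac{d(d-1)(d-2)}{12N^2}.$$
This matches part (a) and proves (c).

Let $\hat y^*$ be the orthogonal projection of $y_q$ onto $\mathcal M$. Every $\hat y_q\in\mathcal M$ satisfies $\|\hat y_q-\hat y^*\|_{L^2}^2=2(\mathcal L-\mathcal L^*)$. Every asymptotically optimal sequence is thus within $o(1/N)$ of $\hat y^*$, and hence of $x_q^\top\hat w$. This proves (d). ∎

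### B.4 Proof of Theorem 4.2

The prediction is linear in the matrices $M=W_C^\top W_B$, one for each head. These matrices are unconstrained because $d_h\ge d+2$.

**Part (a).** As a function of all the $M$, the loss is a nonnegative convex quadratic. Writing $\mathcal E=\mathcal L-\mathcal L_{H,\varepsilon}$, we therefore have $\|\nabla_M\mathcal L\|^2\ge2\nu\mathcal E$ for some $\nu>0$. We may assume $\mathcal E_0>0$. In each head,
$$\nabla_{W_B}\mathcal L=W_C\nabla_M\mathcal L,\qquad\nabla_{W_C}\mathcal L=W_B(\nabla_M\mathcal L)^\top .$$
Consider the imbalance $\Gamma=W_BW_B^\top-W_CW_C^\top$. In a gradient step the terms linear in $\eta$ cancel. So $\Gamma$ moves by at most $\eta^2\|\nabla\mathcal L\|^2$ in operator norm, where $\nabla$ is the gradient in all trainable entries.

At initialization, $[W_B,W_C]$ almost surely has full column rank. By Sylvester's law of inertia, $\Gamma$ has $d+2$ positive eigenvalues. Let $2\gamma$ be the smallest of these over all heads.

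Since $W_BW_B^\top\succeq\Gamma$, we have $W_B^\top W_B\succeq\gamma I$ as long as $\Gamma$ has moved by at most $\gamma$. While this holds in every head,
$$\|\nabla\mathcal L\|^2\ge2\mu\mathcal E,\qquad\mu:=\gamma\nu. \tag{13}$$

Let $\rho=\sqrt{8\mathcal E_0/\mu}$. Let $\Lambda$ bound the norms of the gradient and Hessian on the ball of radius $\rho+1$ around the initialization. Set $\eta_0=\min\{1/\Lambda,\ \gamma/(2\mathcal E_0)\}$.

Suppose that up to time $t$ the iterates are within distance $\rho$ of the initialization and satisfy (13). Each step from a time $s\le t$ then stays in the larger ball. The descent lemma gives
$$\mathcal E_{s+1}\le\mathcal E_s-\tfrac\eta2\|\nabla\mathcal L(s)\|^2\le(1-\eta\mu)\mathcal E_s .$$
Together with (13), this implies $\sqrt{\mathcal E_s}-\sqrt{\mathcal E_{s+1}}\ge\sqrt{\mu/8}\;\eta\|\nabla\mathcal L(s)\|$. Summing over $s\le t$ yields
$$\sum_{s\le t}\eta\|\nabla\mathcal L(s)\|\le\rho,\qquad\sum_{s\le t}\eta^2\|\nabla\mathcal L(s)\|^2\le2\eta\mathcal E_0\le\gamma .$$
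Both hypotheses therefore hold at time $t+1$. Induction gives the rate, and the finite path length gives convergence of the parameters.

**Part (b).** Expand (7) in $(a,\theta,v)$ at zero through total degree six. With $\zeta=(|a'|,\theta',b,v')$,
$$F=\sum_{r=1}^{K}\varepsilon^{k_r}\pi_r(\zeta)F_r+O_{L^2}(\varepsilon^7).$$
Here the $F_r\in L^2$ do not depend on $\zeta$. Each $\pi_r$ is a monomial of degree $k_r\le6$ in $(|a'|,\theta',v')$, times a monomial of bounded degree in $\operatorname{softplus}(b)$ and its derivative. Thus $K=O(d^6)$.

By Appendix C.3, the $\pi_r$ are linearly independent. They are also analytic on a connected open set. The $K\times K$ determinant $\det[\pi_r(\zeta_h)]$ is therefore a nonzero analytic function, and it is almost surely nonzero at the first $K$ heads. So for each $r$, some combination of these heads equals $F_r+O_{L^2}(\varepsilon)$.

The predictor in B.2 uses only $\Phi_{1,0},\Phi_{0,1},\Phi_{1,1},\Phi_{0,2}$ with $\deg\psi\le2$. In C.3 these come from terms of degree one in $v$, at most one in $a$, and at most four in $\theta$. The predictor is thus a combination of the $F_r$, for finitely many choices of $o$ and $\ell$. The predictions available with given frozen parameters form a linear space, so they approximate it as $\varepsilon\to0$.

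**Part (c).** The infinite sequence of frozen parameters is almost surely dense in the parameter set. For fixed $M$, the output of a head is $L^2$-continuous in $(a,\theta,b,v)$. Every finite layer is therefore approximated arbitrarily well by the sampled heads, and $\mathcal L_{H,\varepsilon}$ decreases to $\mathcal L^*$. ∎

## C Complete Proof of the Lemmas

### C.1 Proof of Lemma 5.1

Suppose $i\notin J$ and $J\cup\{i\}\in\mathcal J$. By (D1), the argument $x_ix_i^\top$ contributes nothing to $T_{J\cup\{i\}}x_i$. Applying (D2) to the remaining argument $-I$ gives
$$T_{J\cup\{i\}}x_i=-T_Jx_i .$$
Since $\mathcal J$ is closed under subsets, these pairs cancel, leaving
$$Tx_i=\sum_{J\in\mathcal J:\ J\cup\{i\}\notin\mathcal J}T_Jx_i . \tag{14}$$

Let $\Xi\in\mathcal V$ have rows $(\xi_i,\tau_i)\in\mathbb R^d\times\mathbb R$. Put $z_i=\xi_i+\tau_iw$ and
$$\chi=\exp(\mathrm i\langle\Xi,E\rangle)=\exp\Big(\mathrm i\sum_iz_i^\top x_i\Big).$$
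The matrix $T$ does not depend on $w$. Gaussian integration by parts in $w$ gives
$$\mathbb E[Tw\,\chi]=\mathrm i\sum_i\tau_i\,\mathbb E[Tx_i\,\chi].$$

Now condition on $w$. For a standard Gaussian vector $x$,
$$\mathbb E\big[xe^{\mathrm iz^\top x}\big]=\mathrm iz\,e^{-\|z\|^2/2},\qquad\mathbb E\big[(xx^\top-I)e^{\mathrm iz^\top x}\big]=-zz^\top e^{-\|z\|^2/2}.$$
Every $J$ in (14) omits $i$. By independence and multilinearity, $\mathbb E[T_Jx_i\chi\mid w]$ is a scalar multiple of
$$D(z_jz_j^\top:j\in J)\,z_i .$$
The rows of $\Xi$ indexed by $J\cup\{i\}\notin\mathcal J$ are linearly dependent. The corresponding $z_j$ are their images under one linear map, so they are dependent too. The expression vanishes by (D1).

Thus $\mathbb E[Tw\exp(\mathrm i\langle\Xi,E\rangle)]=0$ for all $\Xi\in\mathcal V$. Uniqueness of the Fourier transform of a finite signed measure proves the lemma. ∎

### C.2 Proof of Lemma 5.2

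Put $W=x_q^\top Tw$. Conditioning on $x_q$ and applying Lemma 5.1 shows that $W$ is orthogonal to each generating function, and hence to $\hat y_q$. By Lemma A.1,
$$\mathbb E[y_qW]=\operatorname{tr}\mathbb ET=d,\qquad\mathbb EW^2=\mathbb E\|T\|_F^2=d\sum_{J\in\mathcal J}t_{|J|}.$$
Cauchy–Schwarz gives
$$d^2=\big(\mathbb E[(y_q-\hat y_q)W]\big)^2\le2\mathcal L\cdot d\sum_{J\in\mathcal J}t_{|J|}.\qquad ∎$$

### C.3 Proof of Lemma 5.3

We differentiate (7), as justified in A.3.

**Derivatives in $v$.** Both activations have $\varphi'(0)\ne0$. One derivative at $v=0$ replaces $f$ by any product of two affine functions, and these products span the polynomials of degree at most two. SiLU is not a polynomial, so each of its derivatives is nonzero at some point $v_0$. Differentiating at $v=(0,v_0)$ with $\ell=1$ then gives every monomial. We may thus replace $f$ by any admissible $\psi$.

**Derivatives in $a$.** Let $n=k+p$. Taking $n-1$ derivatives at $a=0$ shows that
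$$x_{q,o}\sum_i(\psi_i-\psi_{i-1})R_i^n\in\mathcal M. \tag{15}$$

**Derivatives in $\theta$.** Write $\beta=\operatorname{softplus}(b)$ and $\sigma=1/(1+e^{-b})$. The formal Taylor expansion of $R_i$ at $\theta=0$ is
$$R_i=n_i\beta+\sum_{r\ge1}\beta_rS_{i,r},\qquad S_{i,r}=\sum_{j\ge i}s_j^r .$$
Each $\beta_r$ is a polynomial in $\sigma$. In particular,
$$\beta_1=\sigma,\qquad\beta_2=\tfrac12\sigma(1-\sigma),\qquad\beta_3=\tfrac16\sigma(1-\sigma)(1-2\sigma).$$

The Taylor term of (15) of degree $2p$ in $\theta$ lies in $\mathcal M$ for every $b$. It is a polynomial in $(\beta,\sigma)$ with coefficients in $L^2$. Since $\beta=-\log(1-\sigma)$ is a transcendental function of $\sigma$, the monomials in $(\beta,\sigma)$ are linearly independent functions of $b$. Projecting onto $\mathcal M^\perp$ shows that every coefficient lies in $\mathcal M$.

In the part of $R_i^n$ of degree $2p$, the coefficient of $\beta^k$ is $\binom np n_i^k$ times
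$$1\quad(p=0),\qquad\beta_2Q_i\quad(p=1),\qquad\beta_2^2Q_i^2+2\beta_1\beta_3S_{i,1}S_{i,3}\quad(p=2).$$
Evaluate this polynomial in $\sigma$ at $\sigma=\frac12$, where $\beta_2=\frac18$ and $\beta_3=0$. The corresponding element of $\mathcal M$ is a nonzero multiple of $x_{q,o}\Phi_{k,p}$. ∎

## D Discussion

**Scope of the Lower Bound.** The proof of Theorem 4.1(a) uses only which data each summand of (4) depends on. Provided the summands are square-integrable, the same bound allows arbitrary state matrices, any discretization, and position-dependent coefficients. It also allows arbitrary tokenwise networks for the input and output maps. What matters is that each head's transition reads every token through the same linear form.

If a transition reads $r\le d-2$ linear forms, the views have rank at most $r+1$. Lemma 5.2 then gives $\mathcal L\ge c_dN^{-(r+1)}$ with $c_d>0$.

**Convolution.** Mamba-2 applies a causal convolution of width $\kappa$ to the input and output branches, but not to $\Delta$. The $i$-th summand then sees a set $A_i$ of at most $2\kappa-1$ context tokens in full, namely its own window and the window of the query.

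Let $\mathcal J$ consist of the sets with at most one element outside some $A_i$. It has at most $4^\kappa(N+1)^2$ members, each of size at most $2\kappa$. For $d>2\kappa$, Lemma 5.2 gives $\mathcal L\ge c_{d,\kappa}N^{-2}$ with $c_{d,\kappa}>0$. Convolution therefore does not improve the exponent.

**Shared Input and Output Maps.** In the original S6 layer, the channels share $W_B,W_C$ but have their own diagonal state matrices. Our layers are limits of such layers. Give each head its own block of state coordinates, and in each channel send the decay rates of the other blocks to infinity. Their contributions vanish because $(1-e^{-a\Delta})/a\le1/a$. Theorem 4.1 therefore also holds for this parametrization.

**The Baseline (3).** Take $\mathcal J=\{J:|J|\le1\}$. Once $x_q$ is fixed, linear attention and Mamba with $\theta=0$ are sums of functions of single tokens. A single token is a view of rank one.

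For a softmax head with scores $s_j$ and output values $z_j$,
$$\frac{\sum_jz_je^{s_j}}{\sum_je^{s_j}}=\lim_{\delta\to0}\frac1\delta\Big(\log\sum_je^{s_j+\delta z_j}-\log\sum_je^{s_j}\Big).$$
The difference quotient is bounded in absolute value by $\max_j|z_j|$, so the limit holds in $L^2$. With affine keys and values and fixed $x_q$, each logarithm depends on a single projection $E\theta$, which is again a view of rank one. Lemma 5.2 gives (3).
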